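# How Many Thoughts Can Loops Replace? On the Limits of Looping a Frozen Causal Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped transformer can simulate $T$ steps of chain-of-thought (CoT) with $T$ loops, but the known simulation also appends $T$ dummy tokens. Can more loops take the place of those tokens? We answer this for simulations that reuse the given model's MLP as a frozen module and may redesign everything else.

We construct CoT transformers with $P=\mathrm{poly}(T)$ bits of memorized facts, in which every step reads only the last $O(1)$ tokens. At comparable width, every causal looping of them needs $\Omega(T)$ tokens. This holds for any polynomial number of loops fixed in advance, with a key-value cache for every loop, and with $P^{1-\varepsilon}$ bits of tuned weights. It uses no complexity assumption. A single backward attention link lowers the number of tokens to $O(1)$.

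More generally, suppose an embedding holds $w$ tokens' worth of bits and the vocabulary is polynomially large in the other resources. Then, in the worst case, a token that is looped $R$ times replaces only $O(w\min\{\log 2w,\log\log R\})$ thoughts. We match this bound for chains with short windows, at moderate width and with $R\ge T^2$. For looped models with arbitrary weights and polylogarithmic width, we obtain a nearly linear bound on tokens under a cryptographic sequentiality assumption.

## 1 Introduction

A language model can spend more computation on a problem in two ways. It can write more tokens, as in CoT reasoning, or it can apply its layers more times to the tokens it has. The second approach, looping, now underlies several large models (Geiping et al., 2025; Zhu et al., 2025). Saunshi et al. (2025) gave it a theoretical basis by showing that any transformer, with a few added layers and $T$ loops, reproduces its own $T$-step chain of thought. They proposed looping as a route to more efficient inference-time scaling.

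Their simulation, however, appends one dummy token for every thought. It uses as many tokens as CoT and processes each of them $T$ times. This looks like slack in the proof. A written thought is permanent, whereas a latent thought can be overwritten in the next loop. If a chain only looks back a few steps, a few dummy tokens ought to serve as a reusable scratchpad. We show that this expectation is false.

> *Claim 1: Under a causal mask, looping a frozen model cannot in general replace its thought tokens, even when the chain needs almost no working memory.*

The reason is that a token never hears from later tokens. Once a computation has outgrown one token and moved to the next, the first token is of no further use in advancing it. Counting memory does not reveal this. With $T$ loops, the cache of a single token is already larger than the whole chain.

Loops are not entirely useless. A wide token can hold several thoughts, and it can recompute thoughts instead of storing them. We determine what recomputation is worth.

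> *Claim 2: Beyond what width provides, looping a frozen model $R$ times shortens its chain by a factor of at most $O(\log\log R)$ in the worst case.*

Finally, we ask which part of the architecture is responsible.

> *Claim 3: The obstacle is the direction of attention.*

Our contributions are as follows.

- In Section 2 we introduce a task in which a model chains together facts memorized in its MLP. In Section 3.2 we prove a lower bound on the tokens used by any causal looping of that MLP, when the vocabulary is large. The bound covers dummy, generated and continuous tokens. It shows that the simulation of Saunshi et al. is optimal in both tokens and loops among such loopings.
- In Section 3.3 we describe the number of tokens needed for *every* dependency graph by a pebbling parameter. In Section 3.4 we match the $\log\log R$ factor for chains with short windows.
- In Section 3.5 we show that one backward link, or attention to a token's own earlier loops, removes the obstacle.
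- In Section 3.6 we allow arbitrary weights. A causal looped model has circuits, of size exponential in its width, whose depth is linear in its tokens and only logarithmic in its loops. This gives a conditional form of Claim 1 with nothing frozen.

## 2 Looped models on a simple reasoning task

Logarithms are in base 2, and $[T]=\{1,\dots,T\}$. The vocabulary is $V=\{-1,1\}^\lambda$.

**Chains over memorized facts.** A *dependency graph* $D$ has nodes $-1,0,1,\dots,T$. Every node $v\ge1$ has two distinct parents $p(v),p'(v)<v$. The graph has *window* $k$ if both parents of every $v$ are at least $v-k$.

A *table* is a function $F:[T]\times V\times V\to V$. A *question* is a pair $(y_{-1},y_0)\in V^2$. Together they determine the labels
$$
y_v=F(a_v),\qquad a_v=\big(v,\;y_{p(v)},\;y_{p'(v)}\big),\qquad v\in[T].
$$
We call $a_v$ the *address* of $v$. The answer is $y_T$. The task resembles the i-GSM problems used by Saunshi et al. (2025), with a memorized fact in place of each arithmetic operation.

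**The CoT model.** Encode the elements of $[T]\times V\times V$ as vectors $z\in\{-1,1\}^a$, where $a=2\lambda+\lceil\log T\rceil$. The table is stored in the ReLU network
$$
\Phi_F(h)=\sum_z F(z)\cdot\mathsf{relu}\big(\langle z,\mathsf{clip}(h)\rangle-a+1\big).
$$
Here $\mathsf{clip}$ truncates each coordinate to $[-1,1]$. It is part of the module and plays the role of the normalization in front of an MLP.

**Lemma 2.1.** $\Phi_F(z)=F(z)$ for every encoded $z$. For every real vector $h$, the value $\Phi_F(h)$ depends on at most one entry of $F$, and $h$ alone determines which one.

*Proof.* For $g\in[-1,1]^a$ we have $\langle z,g\rangle-a+1=1-\|z-g\|_1$. Distinct vectors $z$ are at $\ell_1$-distance at least 2, so this is positive for at most one of them. ∎

One attention layer followed by $\Phi_F$ solves the task in $T$ CoT steps. The position holding $y_{v-1}$ has $v$, $p(v)$ and $p'(v)$ in its position embedding. Two heads fetch the parents' labels, $\Phi_F$ returns $y_v$, and greedy decoding emits it. The embedding has dimension $O(\lambda+\log T)$ and constant precision.

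## 3 Theoretical analysis for looped models

### 3.1 Preliminaries and notations

An $(\ell\otimes R)$ looped transformer applies a block of $\ell$ causal layers $R$ times. We prove lower bounds in a more generous model.

**Definition 3.1 (Causal looping).** A causal looping with parameters $(m,b,R,n,\sigma)$ has $n$ *context tokens* followed by $m$ *working tokens*. It also has a *tuning string* $\alpha(F)\in\{0,1\}^\sigma$, with $\sigma\ge1$, which is an arbitrary function of the table.

Each token has a $b$-bit state, initially zero, and takes $R$ steps. Its *view* consists of $\alpha(F)$, the complete histories of all earlier tokens and, for a working token, the question. In each step, the token

1. chooses an entry of $F$ as a function of its view and state;
2. reads that entry;
3. computes a new state from its view, its state and the value read.

Its *history* lists its states, the entries it chose and the values it read. The output is a function of $\alpha(F)$, the question and all histories. All these functions are arbitrary and may vary with the token and the step, but they do not otherwise depend on $F$.

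The *accuracy* is the probability that the output is $y_T$, for a uniformly random table and question.

Consider a causal looped transformer that contains $\Phi_F$, and whose other weights depend on $F$ through at most $\sigma$ bits. It is a causal looping. The state is the residual stream just after a call to $\Phi_F$, and Lemma 2.1 says that a call reads at most one entry. Thus $R$ is the number of loops times the number of calls per loop. The working tokens are the question and everything after it. The context tokens are any prefix that does not depend on the question.

The definition places no limit on the computation between calls. It covers the simulation of Saunshi et al. (2025), looped models that also generate tokens, and continuous thoughts (Hao et al., 2024). It allows a token to read any loop of any earlier token. Our bounds extend to randomized decoding by averaging over the coins. The one thing a token cannot read is its own past, apart from its current state.

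We write
$$
\rho=\min\{\log 2w,\ \log\log R\},\qquad
\eta=\frac{8TmR}{|V|}+\frac{2\big(\sigma(mR+T)+nR\big)}{|V|^2}.
$$
The integer $w\ge1$ measures width in tokens, through the condition $b\le w\lambda$. The quantity $\eta$ is small once the vocabulary is polynomially large in the other resources.

### 3.2 Looped models cannot reuse their scratchpad

**Theorem 3.1.** There is an absolute constant $C$ with the following property. For all $T,w\ge1$ and $R\ge4$, there is a dependency graph with $T$ steps and window at most $Cw\rho$ such that, if $|V|\ge(2RT)^2$, every causal looping with
$$
b\le w\lambda\qquad\text{and}\qquad m\le\frac{T}{Cw\rho}
$$
has accuracy at most $\eta$.

The simulation of Saunshi et al. widens our CoT model by a constant factor. In that regime the bound is linear, and all the models have polynomial size.

**Corollary 3.2.** Fix $c\ge2$ and $\varepsilon\in(0,1)$. There are constants $k$ and $\gamma>0$ such that, for all large $T$, some graph of window $k$ and some $\lambda=O(\log T)$ satisfy the following. Let $P=\lambda T|V|^2$ be the number of bits in the table. Consider a causal looping with
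$$
b\le c\lambda,\qquad m,R,n\le T^c,\qquad \sigma\le P^{1-\varepsilon}.
$$

1. If $m\le\gamma T$, its accuracy is at most $T^{-2}$.
2. If it is a looped transformer run once over the prompt and dummy tokens, and $R\le\gamma T$, its accuracy is at most $T^{-2}$.

So a simulation with dummy tokens makes $\Omega(T^2)$ calls to the MLP, whereas CoT makes $T$.

The corollary also yields individual hard models. Let the tuning string describe all weights other than $\Phi_F$, chosen optimally for $F$. By Markov's inequality, for all but a $1/T$ fraction of tables, every such transformer within the bounds of part 1 or part 2 is correct on at most a $1/T$ fraction of questions.

Some bound on $\sigma$ is needed in Definition 3.1. With $\sigma=P$, the tuning string can contain the table.

### 3.3 The number of tokens is a pebbling parameter

In the pebble game on a directed acyclic graph, a pebble may be placed on a node whose parents all carry pebbles. Pebbles may be removed at any time, and the graph starts empty. If a set $S$ of nodes is *free*, its nodes count as pebbled without using pebbles.

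**Definition 3.2 (Pass number).** Let $S_0=\{-1,0\}$. Let $S_j$ consist of $S_{j-1}$ and all nodes that can be pebbled with at most $s$ pebbles and $r$ placements when $S_{j-1}$ is free. The *pass number* $\pi_{s,r}(D)$ is the least $j$ with $T\in S_j$.

**Theorem 3.3.** Let $D$ be any dependency graph.

1. If $|V|\ge(2RT)^2$ and $m<\pi_{2w+2,R}(D)$, every causal looping with $b\le w\lambda$ has accuracy at most $\eta$.
2. If $m\ge\pi_{w,r}(D)$, there is a causal looped transformer that outputs $y_T$ for every table and question. It has $O(1)$ layers, $m$ dummy tokens, $(5r)^m$ loops and embedding dimension $O(w\lambda+m\log(5r)+\log T)$. It depends on $F$ only through $\Phi_F$.

Thus, for a fixed graph, enough loops and a large enough vocabulary, the number of tokens is the pass number, up to a constant factor in the width and the two question tokens.

The proof of part 1, in Appendix A.2, has three ideas.

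- **(Earlier tokens know nothing new.)** By induction, the tokens before $j$ never read the address of a node outside $S_{j-1}$. However long their histories are, they can be generated without the remaining labels.
- **(One token is one player.)** Call a label *live* if token $j$ will use it before it next looks it up. Live labels outside $S_{j-1}$ can be recovered from this one token's state, so there are at most $2w+1$ of them. They form a legal pebbling.
- **(Tuning does not help.)** We run the model on $\sigma$ independent questions and guess the tuning string once.

For Theorem 3.1, we place in series many copies of a small graph that one player cannot finish. Each token then advances by at most one copy.

### 3.4 Looped models can save a factor of $\log\log R$

Storing $w$ thoughts in each dummy token simulates any chain with $\lceil T/w\rceil$ dummy tokens and $O(T)$ loops. Theorem 3.1 leaves room for a further factor $\rho$. The standard architecture attains it when the window is short.

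**Theorem 3.4.** Let $T$ be large, $R\ge T^2$ and $\lambda\ge\log R$. Put $\tau=(\log R)^{1/3}$, and suppose $w\le2^\tau$. For every graph of window $k\le w\tau$, some causal looped transformer outputs $y_T$ for every table and question, using at most $R$ loops and
$$
O\!\left(\frac{T}{w\rho}+\frac kw+1\right)
$$
dummy tokens. It has $O(1)$ layers and embeddings of $O(w\lambda)$ bits, and it depends on $F$ only through $\Phi_F$.

The graphs of Theorem 3.1 have window at most $Cw\rho\le w\tau$. So in this range, with $T\ge w\rho^2$ and a large enough vocabulary, the worst-case number of tokens is $\Theta(T/(w\rho))$. In particular, for constant $w$ the number of loops affects only the constant factor.

### 3.5 One backward link restores the scratchpad

**Proposition 3.5.** Let $D$ have window $k$, and let $\lambda\ge\log T$. A looped transformer with $O(1)$ layers, $O(T)$ loops and embeddings of $O(w\lambda)$ bits, depending on $F$ only through $\Phi_F$, outputs $y_T$ using

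1. $\lceil k/w\rceil$ dummy tokens, if the first dummy token may attend to the last;
2. no dummy tokens, if a token may attend to its own embeddings from the previous $k$ loops.

For the task of Corollary 3.2, changing one entry of the attention mask therefore lowers the number of tokens from $\Omega(T)$ to $O(1)$. Part 2 gives a theoretical argument for architectures such as CoTFormer (Mohtashami et al., 2023), which keep a token's earlier loops visible to it.

### 3.6 Looped models with arbitrary weights can be fast-forwarded

We now drop the frozen module. Circuits are Boolean and have fan-in two.

**Theorem 3.6.** Run an $(\ell\otimes R)$ causal looped transformer with $b$-bit embeddings on $N$ positions, each a prompt token, a dummy token or a greedily generated token. Suppose that one layer at one position, as well as embedding and decoding a token, can be computed by circuits of size $Z$ and depth $\delta$. Then all output tokens can be computed by a circuit of
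$$
\text{size }O\big(N\ell R\,(2^bZ+b\,4^b)\big)\quad\text{and}\quad\text{depth }O\big(N(\delta+b\log(2\ell R))\big).
$$

Polynomial-size layers with logarithmic precision have polynomial $Z$ and logarithmic $\delta$ (Merrill and Sabharwal, 2023). When $b$ is logarithmic too, the circuit has polynomial size. The serial depth of such a model is therefore limited by its number of tokens, even if it has far more loops than tokens.

**Corollary 3.7 (Conditional).** Let $f$ be a map on $s=\mathrm{polylog}(T)$ bits with circuits of size $\mathrm{poly}(s)$. Let $b=\mathrm{polylog}(T)$ and $\varepsilon>0$. Assume that the $T$-th iterate of $f$ has no circuits of size $4^b\,\mathrm{poly}(T)$ and depth $T^{1-\varepsilon}$. Then a transformer as in Theorem 3.6, with $\ell R,Z\le\mathrm{poly}(T)$ and $\delta\le\mathrm{polylog}(T)$, needs $T^{1-\varepsilon}/\mathrm{polylog}(T)$ positions to compute that iterate.

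The hypothesis is a subexponential form of the sequentiality assumption made for repeated squaring and iterated hashing (Rivest et al., 1996; Boneh et al., 2018). A chain that evaluates one gate per token computes the iterate with a polylogarithmic window. So here too the tokens are needed although the working memory is small.

## 4 Related work

Looped transformers go back to Dehghani et al. (2019), and Giannou et al. (2023) programmed them as computers with a writable memory. The simulation we study is Theorem 5.4 of Saunshi et al. (2025). With polynomial padding or width, loops correspond to circuit depth (Merrill and Sabharwal, 2025; Xu and Sato, 2025; Svete et al., 2026). Those results supply tokens or width freely and count loops. We supply loops freely and count tokens.

Two recent papers are closest to our question. Zhou and Lu (2026) fold $L$ transitions of a queue machine into $L$ loops of one generated token, which gives a linear exchange rate for their simulation. Theorem 3.1 shows that looping a frozen model admits no such rate in general. Zhang (2026) separates CoT from loops with a polylogarithmic persistent state, assuming that some problem in $\mathsf P$ needs more than polylogarithmic space. That argument rests on a shortage of memory, so it does not apply to chains with a constant window. Chen, Peng and Wu (2024) also exploit the fact that earlier tokens do not hear from later ones. Their bounds hold for arbitrary weights, but only up to about $\log\log n$ layers on inputs of length $n$.

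Our tools come from cryptography and complexity theory. Extracting a pebbling from the queries to a random table is due to Dwork, Naor and Wee (2005) and Dziembowski, Kazana and Wichs (2011); see also Alwen and Serbinenko (2015). What we add is an induction along the causal order, which charges each token only for its own state while giving it all earlier histories. Our treatment of tuning combines presampling (Unruh, 2007; Coretti et al., 2018) with the multi-instance method (Chung et al., 2020; Guo et al., 2021). The function $\log\log R$ comes from the pebbling trade-off of Lengauer and Tarjan (1982).

Theorem 3.6 applies parallel prefix computation (Ladner and Fischer, 1980) along the loops. Liu et al. (2023) used it along the sequence. Classical relatives of causal looping include one-way cellular arrays (Chang et al., 1988) and streaming with intermediate streams (Demetrescu et al., 2006).

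## 5 Conclusions, limitations and future work

Latent thoughts can be overwritten, but under a causal mask this does not make them a reusable scratchpad. When a frozen model is looped at comparable width, some chains need a constant fraction of their tokens, even though each step looks back only a constant distance. A small change to the mask removes the problem.

The results have several limits.

- The unconditional bounds require the MLP to be reused. For models retrained from scratch we have only the conditional Corollary 3.7.
- The bounds concern worst-case graphs and random tables. Structured chains may compress much better.
- Our MLP reads one entry per call. A module returning linear combinations of entries is not covered, and the methods of Cook and Mertz (2024) suggest that it could beat pebbling.
- The vocabulary must be polynomially large in the numbers of steps and loops.
- For long windows, we do not know whether the standard architecture always attains the factor $\rho$.

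The theory also suggests an experiment. On long iterative tasks whose state exceeds one embedding, extra loops should save few tokens under a causal mask, and many once a backward link is added.

## A Theoretical results

### A.1 Detailed notations

Our constructions use residual layers made of softmax attention and ReLU MLPs. Sums within a sublayer are exact, and its output is rounded to the nearest value of constant precision. The lower bounds do not depend on these conventions.

A *register program* gives each position $u$ registers, each holding one label. In each round, a position idles, copies a register of a visible position into one of its own, or writes $F(v,z,z')$ into a register, where $z$ and $z'$ are two of its own registers. The instruction, including $v$, depends only on the position and the round. The two question positions start with their labels. The output is a designated register of the last position.

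**Lemma A.1.** A register program with $N$ positions and $R$ rounds is executed by a block of $O(1)$ layers looped $R$ times. The embedding dimension is $O(u\lambda+\log(NRT))$. The block calls $\Phi_F$ once and is otherwise independent of $F$.

*Proof.* An embedding holds the registers, the position and a round counter in signed binary, and scratch space. A loop has five stages.

1. An MLP with one neuron for each pair (position, round) writes the instruction and advances the counter.
2. One head copies the registers of the source position into scratch space. Its score is a large multiple of the inner product of the two position codes, so the copy is exact after rounding.
3. An MLP selects the operands.
4. The module $\Phi_F$ is applied.
5. An MLP overwrites the target register and clears the scratch space.

Selection and overwriting use the identity $Mz=\mathsf{relu}(z-1+M)-\mathsf{relu}(-z-1+M)$ for $z\in[-1,1]$ and $M\in\{0,1\}$. ∎

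We use the following published bounds. Part (a) is due to Paul, Tarjan and Celoni (1977). Parts (b) and (c) are the two directions of the trade-off of Lengauer and Tarjan (1982).

**Fact A.2.** There is an integer $K\ge1$ such that the following hold for directed acyclic graphs of in-degree at most two.

(a) For every $s\ge2$, some graph with at most $Ks\log s$ nodes has a node that cannot be pebbled with $s$ pebbles.

(b) If $K\le N/s\le(\log N)/K$, some graph with at most $N$ nodes has a node that needs at least $2^{2^{N/(Ks)}}$ placements with $s$ pebbles.

(c) If $1\le N/s\le(\log N)/K$, every node of every graph with at most $N$ nodes can be pebbled with $s$ pebbles and at most $s\,2^{2^{KN/s}}$ placements.

### A.2 Proof of Theorem 3.3, part 1

We first treat the tuning string and the context histories as constants. Suppose the entries of $F$ in a set $X$ have fixed values, while the other entries and the question are independent and uniform. We will show that the output is correct with probability at most
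$$
\frac{4TmR}{|V|}+\frac{|X|}{|V|^2}.\tag{1}
$$

#### A.2.1 Planting the chain

Sample $y_{-1},y_0,\dots,y_T$ independently and uniformly, and form the addresses $a_v$ from them. Independently sample a table $F_0$ that has the fixed values on $X$ and is uniform elsewhere. For a set $S$ of nodes, let $F_S$ be $F_0$ with the entry $a_v$ overwritten by $y_v$ for every $v\in S\cap[T]$. The *planted experiment* runs the working tokens on $F=F_{[T]}$ and the question $(y_{-1},y_0)$. Its correct answer is $y_T$.

**Lemma A.3.** The success probability in the original experiment exceeds that in the planted experiment by at most $|X|/|V|^2$.

*Proof.* Let $E$ be the event that no $a_v$ lies in $X$, and let $e$ be the number of entries outside $X$. Take a table with the fixed values and a question that together satisfy $E$. In the original experiment this pair has probability $|V|^{-2-e}$.

In the planted experiment, the pair determines all $T+2$ labels, and it determines $F_0$ outside the $T$ addresses. Its probability is $|V|^{-(T+2)}|V|^{-(e-T)}$, which is the same. So the experiments agree on $E$.

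In the planted experiment, the two parent labels of each node are independent and uniform. Each entry of $X$ is therefore an address with probability $|V|^{-2}$, and $E$ fails with probability at most $|X|/|V|^2$. ∎

We work in the planted experiment until (1) is proved.

#### A.2.2 Labels are not guessed

Order the at most $mR$ queries by token and then by step. A query *uses* a node $u\in[T]$ if it equals $a_v$ for a child $v$ of $u$. The output, which comes last, *uses* $T$ if it equals $y_T$.

**Lemma A.4.** With probability at least $1-T(2mR+1)/|V|$, no node $u\in[T]$ is used before $a_u$ has been queried.

*Proof.* Fix $u$, and let $S$ consist of all nodes except $u$ and its children. The table $F_S$ and the question are independent of $y_u$. Hence so is the run on $F_S$.

This run agrees with the run on $F$ up to and including the first query to the address of $u$ or of a child of $u$. If there is no such query, the two runs agree throughout.

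Suppose $u$ is used before $a_u$ is queried. Then $y_u$ occurs in a query or in the output of the run on $F_S$. These contain at most $2mR+1$ labels, so this has probability at most $(2mR+1)/|V|$. Sum over $u$. ∎

#### A.2.3 A token carries few labels

Let $S_0\subseteq S_1\subseteq\cdots$ be the sets of Definition 3.2 for $2w+2$ pebbles and $R$ placements. Each is closed under taking parents, because a pebbling that reaches a node first reaches its parents that are not free.

Fix a token $j$ and write $S=S_{j-1}$. Let $H$ be the histories of the working tokens before $j$ when they run on $F_S$. Since $S$ is closed under parents, $H$ depends only on $F_0$ and the labels in $S$.

The *$j$-th ideal run* is the run of token $j$ on the full table $F$, with $H$ in its view. For $0\le r\le R$, let $L_r$ be the set of nodes $u\notin S$ with the following property: some query after step $r$ of this run uses $u$, and $a_u$ is not queried after step $r$ and before that use. These are the live nodes.

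**Lemma A.5.** For each $j$ and $r$, $\Pr\big[|L_r|\ge2w+2\big]\le1/|V|$.

*Proof.* Condition on $F_0$ and the labels in $S$. This fixes the token's view. The $q$ remaining labels are independent and uniform. Put $h=2w+2$.

For a string $\xi\in\{0,1\}^b$, start the token in state $\xi$ after step $r$, and let $L(\xi)$ be the live set of that run. Then $L_r=L(\xi)$ for the actual state $\xi$.

Fix $\xi$. We count the assignments of the $q$ labels for which $|L(\xi)|\ge h$. Describe such an assignment by

- a set $U\subseteq L(\xi)$ of $h$ nodes;
- for each $u\in U$, the step after $r$ at which it is first used, and which of the query's two labels is $y_u$;
- the other $q-h$ labels.

There are at most $(2RT)^h|V|^{q-h}$ descriptions.

To recover the assignment, simulate the token from $\xi$. When it makes a query $(v,z,z')$, first record the labels of the nodes of $U$ whose first use is at this step. Then answer as follows.

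- If the label of a parent of $v$ is still unknown, that parent is in $U$ and is first used later. So the query is not $a_v$, and the answer is given by $F_0$.
- Otherwise $a_v$ is known. If the query differs from $a_v$, the answer is again given by $F_0$.
- If the query is $a_v$, the answer is $y_v$. This is known if $v\notin U$. If $v\in U$, then $v$ is live, so it was used at an earlier step and $y_v$ was recorded then.

Every answer is correct, so the simulation recovers all labels in $U$. Hence $\Pr[|L(\xi)|\ge h]\le(2RT/|V|)^h$. Since $2RT\le|V|^{1/2}$, this is at most $|V|^{-(w+1)}$. A union bound over the at most $|V|^w$ states finishes the proof. ∎

#### A.2.4 Each token is a pebble player

Suppose the conclusion of Lemma A.4 holds, and $|L_r|\le2w+1$ for all tokens and all $r<R$. This fails with probability at most
$$
\frac{T(2mR+1)+mR}{|V|}\le\frac{4TmR}{|V|}.
$$
We show by induction on $j$ that token $j$ queries $a_v$ only for $v\in S_j$.

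By induction, the earlier tokens query no address of a node outside $S=S_{j-1}$. Their runs on $F$ and on $F_S$ are therefore identical. So the actual run of token $j$ is the $j$-th ideal run. Its live sets have three properties.

1. $L_0$ is empty. A node of $L_0$ would be used before any working token had queried its address.
2. If step $r$ queries $a_v$ with $v\notin S$, the parents of $v$ lie in $S\cup L_{r-1}$, and $L_r\subseteq L_{r-1}\cup\{v\}$.
3. At every other step, $L_r\subseteq L_{r-1}$.

Properties 2 and 3 follow directly from the definition of $L_r$.

Now play the pebble game with $S$ free. At a step as in property 2, place a pebble on $v$. After every step $r$, remove the pebbles outside $L_r$. This is a legal play with at most $2w+2$ pebbles and $R$ placements. It pebbles every node outside $S$ whose address token $j$ queries, so those nodes lie in $S_j$. The induction is complete.

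Since $m<\pi_{2w+2,R}(D)$, we have $T\notin S_m$. So $a_T$ is never queried, and by Lemma A.4 the output is not $y_T$. Together with Lemma A.3, this proves (1).

#### A.2.5 Tuning and context

Let $p(F,\beta)$ be the fraction of questions answered correctly on table $F$ with tuning string $\beta$. For fixed $\beta$, the quantity $\mathbb E_F\,p(F,\beta)^\sigma$ is the probability of answering $\sigma$ independent questions correctly on one random table.

Reveal the table as it is needed. First reveal the entries read by the context tokens, which fixes their histories. Then, for each question in turn, reveal the question, the entries read by the working tokens, and the $T$ entries on its chain. This determines whether that question was answered correctly.

Before any question, at most $nR+\sigma(mR+T)$ entries have been revealed. Conditioned on everything revealed, the other entries and the next question are independent and uniform. By (1), that question is answered correctly with conditional probability at most $\eta/2$. Hence $\mathbb E_F\,p(F,\beta)^\sigma\le(\eta/2)^\sigma$. By Jensen's inequality,
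$$
\big(\mathbb E_F\,p(F,\alpha(F))\big)^\sigma
\le\mathbb E_F\,p(F,\alpha(F))^\sigma
\le\sum_{\beta\in\{0,1\}^\sigma}\mathbb E_F\,p(F,\beta)^\sigma
\le\eta^\sigma .
$$
So the accuracy is at most $\eta$. ∎

### A.3 Proofs of Theorem 3.1 and Corollary 3.2

**Lemma A.6.** Suppose a graph $B$ of in-degree at most two, with at most $N$ nodes, has a node that cannot be pebbled with $s\ge1$ pebbles and $R\ge1$ placements. Then for every $T$ there is a dependency graph $D$ of window at most $N$ with $\pi_{s,R}(D)>T/N$. Moreover, some path ending at $T$ has at least $\lfloor T/N\rfloor$ nodes in $[T]$.

*Proof.* Keep only the hard node and its ancestors. It suffices to treat the case where $N$ is their number, and then $N\ge2$. Order them topologically, so that the hard node is last.

Lay $M=\lfloor T/N\rfloor$ copies of $B$ consecutively on the nodes $1,\dots,MN$. Let $z_i=iN$, so that $z_i$ is the hard node of copy $i$ for $i\ge1$. Give each source of copy $i$ the parent $z_{i-1}$. Finally, for every $v\in[T]$ with fewer than two parents, add parents from $\{v-1,v-2\}$ until it has two distinct ones.

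The window is at most $N$. Every node after $z_i$ is a descendant of $z_i$, which gives the path.

We claim that for $1\le j\le M$, all nodes of $S_j$ precede $z_j$. By induction, $S_{j-1}$ has no node after $z_{j-1}$. So, with $S_{j-1}$ free, a play that pebbles $z_j$ or a later node must pebble $z_j$. Its restriction to copy $j$ is a legal play on $B$ with no free nodes that reaches the hard node. This is impossible, which proves the claim.

Thus $T\notin S_M$, and $\pi_{s,R}(D)\ge M+1>T/N$. ∎

**Proof of Theorem 3.1.** Put $s=2w+2$ and $r=\lceil\log\log R\rceil+1$.

If $K^2r\le\log s$, apply Fact A.2(b) with $N=Ksr$. Its hypothesis holds, since $K\le Kr\le(\log s)/K\le(\log N)/K$. The hard node needs at least $2^{2^r}>R$ placements.

Otherwise, apply Fact A.2(a), which gives a graph with $N\le Ks\log s$ nodes.

In both cases $N=O(s\min\{r,\log s\})=O(w\rho)$. Lemma A.6 and part 1 of Theorem 3.3 give the result. ∎

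**Proof of Corollary 3.2.** Let $w=\lceil c\rceil$. Apply Lemma A.6 to the graph of Fact A.2(a) with $s=2w+2$. Its size $N$ is a constant. Put
$$
k=N,\qquad\gamma=\frac1{2N},\qquad\lambda=\Big\lceil\frac{2c+4}{\varepsilon}\log T\Big\rceil .
$$
Then $|V|\ge T^{2c+4}\ge(2RT)^2$ and $\sigma\le\lambda T|V|^{2-2\varepsilon}$. For large $T$,
$$
\eta\le\frac{8T^{2c+1}}{|V|}+\frac{4\lambda T^{2c+1}}{|V|^{2\varepsilon}}+\frac{2T^{2c}}{|V|^2}\le T^{-2}.
$$
Part 1 follows from Theorem 3.3.

In part 2, each call to $\Phi_F$ is made at all positions at once. So the queries come in $R$ batches, each determined by the answers to earlier batches. The proof of Lemma A.4 applies to batches, because the two runs agree through the first batch that contains the address of $u$ or of a child of $u$. With the same failure probability, every node is used only in a batch strictly after one in which its address was queried.

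A correct output then requires one batch for each node of the path in Lemma A.6. This needs $R\ge\lfloor T/N\rfloor>\gamma T$. So (1) holds when $R\le\gamma T$, and Section A.2.5 bounds the accuracy by $\eta$. ∎

### A.4 Proofs of the upper bounds

By Lemma A.1, it suffices to give register programs.

**Proof of Theorem 3.3, part 2.** Let $S_j$ be the sets of Definition 3.2 for $w$ pebbles and $r$ placements. Give each dummy token $w$ registers for pebbles and two buffers. We claim that, for any prescribed $v\in S_j$, the first $j$ dummy tokens can put $y_v$ into a register of token $j$ within $t_j=(5r)^j$ rounds. The labels of $S_0$ are available at the question positions.

If $v\in S_{j-1}$, produce $y_v$ by induction and copy it. Otherwise token $j$ follows a pebbling of $v$ with $S_{j-1}$ free. Before each placement, each free parent is produced by the earlier tokens and copied into a buffer. The placement is then one application of $F$. This takes at most $r(2t_{j-1}+3)\le t_j$ rounds.

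The schedule depends only on $D$. So an earlier token knows from the round counter which label is wanted, and no information travels backward. Take $j=m$ and $v=T$. ∎

**Proof of Theorem 3.4.** Put $N=\max\{w,\lfloor w\rho/(3K)\rfloor\}$, so that $N=\Omega(w\rho)$. Every node of a graph with at most $N$ nodes can be pebbled with $w$ pebbles and at most
$$
r=w\,2^{2^{\rho/3}}\le2^{2\tau}
$$
placements. This is immediate if $N=w$. Otherwise it follows from Fact A.2(c), since $N/w\le\log(2w)/(3K)\le(\log N)/K$.

Cut $[T]$ into consecutive segments of $N$ nodes. Put $g=\lceil k/w\rceil\le\tau+1$, and collect the segments into consecutive groups of $g$. The last segment and the last group may be shorter. Give each group $g$ computing tokens, followed by $g$ storage tokens.

Process the groups in order. A full group has $gN\ge k$ nodes. So every parent outside a group is a question node or one of the last $k$ nodes of the previous group. By induction, these labels are held by earlier tokens.

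With those nodes free, $j$ passes reach the first $j$ segments of the group. By the preceding proof, the computing tokens can produce any label of the group in $(5r)^g$ rounds. Produce the group's last $k$ labels one at a time, and copy them into its storage tokens. In the last group, produce only $y_T$ and copy it to the last position.

At most $T$ labels are produced. The number of rounds is at most
$$
T\big((5r)^g+1\big)\le T\big(2^{(2\tau+3)(\tau+1)}+1\big)=T\cdot R^{o(1)},
$$
which is at most $R$ for large $T$, because $R\ge T^2$. The number of dummy tokens is $2g\lceil T/(gN)\rceil\le2T/N+2g$. Since $\lambda\ge\log R$, the embeddings have $O(w\lambda)$ bits. ∎

**Proof of Proposition 3.5.** For part 1, use $k$ registers of the dummy tokens as a ring buffer, with $y_v$ in slot $v\bmod k$. Give each dummy token two buffers and a relay register as well. At step $v$, the owner of that slot copies the two parent labels into its buffers and applies $F$.

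Any copy takes at most three rounds. The last dummy token copies the label, the first dummy token reads it over the backward link, and the destination reads it from the first. At the end, the last position copies $y_T$.

For part 2, the second question position computes $y_v$ in loop $v$. It reads each parent label from the question or from its own embedding at most $k$ loops earlier, using the round counter as the key. ∎

### A.5 Proofs of Theorem 3.6 and Corollary 3.7

Process the positions from left to right. Suppose the circuit has computed the embeddings of all positions before $j$, at all $\ell R$ unrolled layers. By causality, these do not depend on position $j$. The initial embedding of position $j$ comes from the prompt, is a constant, or is decoded from position $j-1$.

Given the earlier embeddings, layer $t$ acts on position $j$ as a map $g_t:\{0,1\}^b\to\{0,1\}^b$. Compute the tables of all these maps in parallel, by evaluating each layer on each of the $2^b$ possible embeddings. This takes size $\ell R\,2^bZ$ and depth $\delta$.

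Two such tables can be composed by $2^b$ multiplexers, in size $O(b\,4^b)$ and depth $O(b)$. Composition is associative. So parallel prefix computation gives all the maps $g_t\circ\cdots\circ g_1$ with $O(\ell R)$ compositions, arranged in $O(\log(2\ell R))$ levels. Evaluating these maps at the initial embedding gives every embedding of position $j$.

Summing over the $N$ positions proves Theorem 3.6.

For Corollary 3.7, we may assume $N\le T$. The circuit then has size $4^b\,\mathrm{poly}(T)$ and depth $N\cdot\mathrm{polylog}(T)$. By the hypothesis, this depth exceeds $T^{1-\varepsilon}$. ∎
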